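# How Much Rope Does the Proof Need? An Elementary Route to RoPE's Context-Length Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention with rotary position embedding (RoPE) should keep its preference between two keys at every distance, and should also tell neighboring positions apart. Wu, Du and Peng (2026) showed that, under a Gaussian calibration condition, a fixed score margin cannot do both beyond an explicit context length. Their proof bounds the operator norm of a Gram matrix, and imports its hardest step from the Hilbert inequality of Montgomery and Vaughan. We give **a short proof of the full theorem from geometric sums and the Cauchy–Schwarz inequality**. The theorem needs only a lower bound on the high-frequency variance, so we may discard positions and average over *sliding sub-windows*. The cross terms then become summable, and no cancellation between them is needed. The rest of the theorem follows from a single ratio that never increases with context length. The proof keeps the original constants and also applies to rescaled frequency grids.

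## 1 Introduction

Many long-context language models encode position with RoPE (Su et al., 2024), which rotates query and key coordinates at geometrically spaced frequencies. Fast rotations separate neighboring positions, but they also disturb the order in which a query ranks its keys (Barbero et al., 2025). Wu et al. (2026) turned this tension into a quantitative theorem. A score margin that responds to one-token shifts must put weight on high frequencies, and in a long window that weight forces the margin to change sign often.

The difficult step is to show that the high frequencies cannot cancel one another on a finite window, whatever their coefficients. Wu et al. apply the Hilbert inequality of Montgomery and Vaughan (1974) to two cosecant forms. This bounds a Gram matrix in operator norm, and they extract the mean and variance from its blocks. To our knowledge, theirs is the only earlier proof of the theorem.

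We replace this chain with **one estimate for a geometric sum** (§3.1). Used once, it bounds the mean. Used twice, after averaging over shifts of a slightly shorter window, it bounds the variance from below. The averaging is a form of a classical smoothing device (§4). We then obtain every assertion of the theorem from **one ratio** between the slow and fast parts of the margin (§3.2).

Appendix A states the theorem at full strength. Appendices C.1 and C.2 contain the entire proof, which invokes no lemma of Wu et al. and no Hilbert, large-sieve or frame inequality.

## 2 Two Requirements on a RoPE Margin: Stable Order and Adjacent Response

### 2.1 Background

**A Margin as a Trigonometric Sum.** Take a head with $h\ge1$ rotary pairs and base $B>1$. Put $\rho=B^{-1/h}$ and $\omega_n=\rho^n$ for $0\le n<h$. For a fixed query and two fixed keys, the difference of the two attention scores at relative distance $m$ has the form

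$$
D(m)=\operatorname{Re}\sum_{n=0}^{h-1}d_ne^{im\omega_n},\qquad d\in\mathbb C^h .
$$

We order the keys so that $D(0)>0$. The coefficients are otherwise arbitrary. In a window of integer length $M\ge2$, means and variances refer to $m$ uniform on $\{0,\dots,M-1\}$.

### 2.2 Formal Definitions of the Two Failures

Both definitions are those of Wu et al. (2026).

**Semantic reversal.** The query prefers the second key wherever $D(m)<0$. The frequency of this event is

$$
p_{\rm rev}(M)=\frac1M\,\#\{0\le m<M: D(m)<0\}.
$$

**Positional insensitivity.** The normalized adjacent response is

$$
g(m)=\frac{|D(m+1)-D(m)|}{\|d\|_2}.
$$

The margin is insensitive at level $\zeta$ if $g(m)<\zeta$ for all $0\le m\le M-2$.

## 3 An Elementary Theory of the Tradeoff: From Sliding Windows to a Context-Length Limit

### 3.1 High-Frequency Variance from Sliding Windows

Fix $0<\varepsilon<1/2$ and a constant $C_{\rm F}\ge\pi$. Wu et al. take $C_{\rm F}=2\pi$. The high-frequency band is

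$$
H=\{n:M\omega_n\ge\Gamma\},\qquad \Gamma=\frac{2C_{\rm F}}{(1-\rho)\varepsilon}.
$$

Let $D_H$ be the part of $D$ with $n\in H$. Put $D_N=D-D_H$ and $U_H=(\sum_{n\in H}|d_n|^2)^{1/2}$.

**Proposition 1 (Small mean and large variance).** *For every window $M$ and every $d\in\mathbb C^h$,*

$$
|\mathbb E D_H|\le\varepsilon U_H,\qquad \operatorname{Var}(D_H)\ge\left(\tfrac12-\varepsilon\right)U_H^2 .
$$

The proof is in Appendix C.1.

**Why Sliding Helps.** If we expand the square over the whole window, the bound on the cross term between the $j$-th and $j'$-th frequencies decays like $1/|j-j'|$. Adding these bounds loses a logarithm, which is unbounded as the grid becomes dense. Hilbert's inequality avoids the loss by exploiting cancellation.

A lower bound allows a cheaper route, because a sum of squares can only shrink on a sub-window. We give up an $\varepsilon$ fraction of the positions and average over all placements of the shorter window. Each cross term becomes a product of two geometric sums and decays like $1/|j-j'|^2$. The triangle inequality now suffices.

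### 3.2 A Single Ratio Limits Context Length

An adjacent response of size $\zeta$ forces the slow part to be small relative to the fast part. Specifically, $|D_N(m)|\le x_MU_H$ for an explicit $x_M$ that does not increase with $M$. Proposition 1 then gives

$$
\frac{\text{mean of }D}{\text{standard deviation of }D}\le\frac{\varepsilon+x_M}{\sqrt{1/2-\varepsilon}-x_M}
$$

whenever the denominator on the right is positive. The calibration condition converts this into a lower bound on $p_{\rm rev}(M)$.

**Theorem 1 (Context-length limit, informal; Wu et al., 2026).** *Let the tolerances $\delta,\zeta$ and the calibrated windows be as in Appendix A. There is an explicit $M_{\max}$ such that, in each calibrated window longer than $M_{\max}$, either $p_{\rm rev}(M)>\delta$ or the margin is insensitive at level $\zeta$.*

Appendix A.2 gives the precise statement and Appendix C.2 proves it. As in the original, the accuracy of the Gaussian approximation at the threshold $0$ is a hypothesis.

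## 4 Related Work

**RoPE tradeoffs.** Barbero et al. (2025) study the different roles of fast and slow frequencies, and Liu (2026) bounds the RoPE base in terms of context length. The theorem proved here is due to Wu et al. (2026). We keep their band split, their bound on the adjacent response, and their use of the triangle inequality to combine the bands. Their Appendix C.5 already bounds the mean by geometric sums, and our ratio $x_M$ appears in the monotonicity check of their Appendix C.10. We replace their variance argument, and we start from that ratio, which removes the separate monotonicity argument in the high-frequency norm share and its boundary cases.

**Mean squares of exponential sums.** The variance inequality is of a known type. Sharper forms follow from Hilbert's inequality (Montgomery and Vaughan, 1974) or from Beurling–Selberg extremal functions (Moitra, 2015). Ingham (1936) proved lower bounds using a weight whose Fourier transform decays quadratically, and Liao and Fannjiang (2014) gave a discrete version. The lower constant in those two results tends to $2/\pi$, whereas the theorem needs one close to $1$.

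Our sliding average amounts to a trapezoidal weight. Such weights are familiar from the large sieve (Bombieri, 1971; see Montgomery, 1978), and averaging over shifts goes back to van der Corput. We claim no novelty for the device. Our contribution is to show that a few lines of it give the full RoPE theorem with its stated constants.

## 5 Conclusion

The context-length limit of Wu et al. needs only one side of the near-orthogonality of the high frequencies. Sliding sub-windows give that side directly, and one monotone ratio gives the rest of the theorem. The calibration hypothesis remains, and deciding which margins satisfy it is a separate question.

## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

# Appendix

## A Formal Statement of the Main Result

### A.1 Notation and Calibration

Write $[y]_+=\max\{y,0\}$, and let $\Phi$ be the standard normal distribution function. Put

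$$
c=\sqrt{\tfrac12-\varepsilon},\qquad R=\Big(\sum_{n=0}^{h-1}|e^{i\omega_n}-1|^2\Big)^{1/2}.
$$

Fix $0<\zeta<R$ and $0\le\tau<1/2$. For a window $M$, define

$$
k(M)=h-|H|,\qquad \ell(M)=\frac{[\zeta-\Gamma\sqrt h/M]_+}{R}\in[0,1).
$$

With $k=k(M)$ and $\ell=\ell(M)$, let

$$
u=\varepsilon\ell+\sqrt{k(1-\ell^2)},\qquad v=\Big[c\ell-\sqrt{k(1-\ell^2)}\Big]_+ .
$$

The reversal floor is

$$
\underline p(M)=\begin{cases}[\Phi(-u/v)-\tau]_+,&v>0,\\ 0,&v=0.\end{cases}
$$

Let $\mu$ and $\sigma$ be the mean and standard deviation of $D$ in the window. A *calibrated family* $\mathfrak M$ is a finite nonempty set of integers $M\ge\max\{2,\Gamma\}$, at each of which

$$
\sigma>0\qquad\text{and}\qquad |p_{\rm rev}(M)-\Phi(-\mu/\sigma)|\le\tau. \tag{1}
$$

### A.2 The Precise Theorem

**Theorem 1 (Context-length limit, precise).** *Let $D$ be a fixed margin, and let $\mathfrak M$ be a calibrated family with least element $M_-$ and greatest element $M_+$. Fix $0\le\delta<1/2$.*

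*(a) The floor $\underline p$ is non-decreasing on $\mathfrak M$.*

*(b) If $M\in\mathfrak M$ and $\max_{0\le m\le M-2}g(m)\ge\zeta$, then $p_{\rm rev}(M)\ge\underline p(M)$.*

*(c) Suppose that $\underline p(M_-)\le\delta<\underline p(M_+)$, and put $M_{\max}=\max\{M\in\mathfrak M:\underline p(M)\le\delta\}$. Every $M\in\mathfrak M$ with $M>M_{\max}$ satisfies*

$$
p_{\rm rev}(M)>\delta\qquad\text{or}\qquad\max_{0\le m\le M-2}g(m)<\zeta .
$$

*(d) Put*

$$
\delta_\star=[\Phi(-\varepsilon/c)-\tau]_+,\qquad
M_{\rm suff}=\max\left\{2,\ \left\lceil\frac{\Gamma}{\omega_{h-1}}\right\rceil,\ \left\lfloor\frac{\Gamma\sqrt h}{\zeta}\right\rfloor+1\right\}.
$$

*Then $\underline p(M)\le\delta_\star<1/2$ on $\mathfrak M$, and $\underline p(M)=\delta_\star$ when $M\ge M_{\rm suff}$. In particular, $\delta<\underline p(M_+)$ whenever $M_+\ge M_{\rm suff}$ and $\delta<\delta_\star$.*

For $C_{\rm F}=2\pi$, this is the precise form of Theorem 1 in Wu et al. (2026, Appendix A.5). Our proof allows every $C_{\rm F}\ge\pi$.

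## B Extensions of the Argument

Theorem 1 does not depend on this appendix.

**Rescaled grids.** The proofs use only that $0<\omega_n\le1$ and $\omega_{n+1}\le\rho\omega_n$. They therefore apply unchanged to $\omega_n=\alpha_n\rho^n$ with $1\ge\alpha_0\ge\dots\ge\alpha_{h-1}>0$, where $H$, $R$ and $M_{\rm suff}$ are computed from the rescaled frequencies. This covers position interpolation (Chen et al., 2023) and monotone frequency ramps such as that of YaRN (Peng et al., 2024).

**Two-sided moments.** Sliding a longer window gives the opposite variance bound. Together with Proposition 1, this recovers the two-sided moment proposition of Wu et al.

**Proposition 2 (Upper variance bound).** *For every window $M$ and every $d\in\mathbb C^h$, we have $\operatorname{Var}(D_H)\le(\frac12+\varepsilon)U_H^2$.*

## C Proofs

### C.1 Proof of Proposition 1

**Step 1: a geometric sum.** We may assume that $H$ is nonempty. List its frequencies as $0<\lambda_1<\dots<\lambda_s\le1$, with coefficients $z_1,\dots,z_s$. Put $\lambda_0=0$ and $\lambda_{-j}=-\lambda_j$. For $1\le j\le s$ we have $\lambda_{j-1}\le\rho\lambda_j$ and $\lambda_j\ge\Gamma/M$, so

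$$
\lambda_j-\lambda_{j-1}\ge\frac{(1-\rho)\Gamma}{M}\ge\frac{2\pi}{\varepsilon M}.
$$

Hence $2\pi|j-j'|/(\varepsilon M)\le|\lambda_j-\lambda_{j'}|\le2$ for all $j,j'\in\{-s,\dots,s\}$.

For $0<|\theta|\le\pi$, the sum $G_n(\theta)=\sum_{t=0}^{n-1}e^{it\theta}$ satisfies $|G_n(\theta)|\le1/|\sin(\theta/2)|\le\pi/|\theta|$. Therefore

$$
|G_n(\lambda_j-\lambda_{j'})|\le\frac{\varepsilon M}{2|j-j'|}\qquad(j\ne j',\ n\ge1). \tag{2}
$$

**Step 2: the mean.** Apply (2) with $j'=0$. By Cauchy–Schwarz and $\sum_{j\ge1}j^{-2}\le2$,

$$
|\mathbb E D_H|\le\frac1M\sum_{j=1}^s|z_j|\,|G_M(\lambda_j)|\le\frac\varepsilon2\sum_{j=1}^s\frac{|z_j|}{j}\le\varepsilon U_H .
$$

**Step 3: the variance.** Write the centered score as

$$
f(m)=D_H(m)-\mathbb E D_H=\sum_{j=-s}^sb_je^{im\lambda_j},
$$

where $b_0=-\mathbb E D_H$, and $b_j=z_j/2$ and $b_{-j}=\overline{z_j}/2$ for $j\ge1$. Then $A:=\sum_j|b_j|^2\ge U_H^2/2$.

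Put $L=\lceil\varepsilon M\rceil$ and $K=M-L+1\ge(1-\varepsilon)M$. For each $0\le a<L$, the interval $\{a,\dots,a+K-1\}$ lies inside the window. Averaging over $a$ and expanding the square gives

$$
M\operatorname{Var}(D_H)\ge\frac1L\sum_{a=0}^{L-1}\sum_{t=0}^{K-1}|f(a+t)|^2
=\frac1L\sum_{j,j'}b_j\overline{b_{j'}}\,G_L(\lambda_j-\lambda_{j'})\,G_K(\lambda_j-\lambda_{j'}).
$$

The terms with $j=j'$ contribute $KA$. By (2) and $|b_jb_{j'}|\le\frac12(|b_j|^2+|b_{j'}|^2)$, the other terms contribute, in absolute value, at most

$$
\frac{\varepsilon^2M^2}{4L}\sum_j|b_j|^2\sum_{j'\ne j}\frac1{(j-j')^2}\le\frac{\varepsilon^2M^2}{L}\,A\le\varepsilon MA. \tag{3}
$$

Thus $\operatorname{Var}(D_H)\ge(1-2\varepsilon)A\ge(\frac12-\varepsilon)U_H^2$. ∎

### C.2 Proof of Theorem 1

**Parts (a) and (d).** Put $x_M=\sqrt{k(M)\,(\ell(M)^{-2}-1)}$ if $\ell(M)>0$, and $x_M=\infty$ otherwise. Dividing $u$ and $v$ by $\ell$, and noting that $v=0$ when $\ell=0$, we find

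$$
\underline p(M)=\Psi(x_M),\qquad
\Psi(x)=\begin{cases}\left[\Phi\!\left(-\dfrac{\varepsilon+x}{c-x}\right)-\tau\right]_+,&0\le x<c,\\[2mm] 0,&c\le x\le\infty.\end{cases}
$$

The function $\Psi$ is non-increasing. So is $x_M$, because $k(M)$ is non-increasing and $\ell(M)$ is non-decreasing. This proves (a).

Also $\Psi(x)\le\Psi(0)=\delta_\star<1/2$. If $M\ge M_{\rm suff}$, then $k(M)=0$ and $\ell(M)>0$, so $x_M=0$. This proves (d).

**Part (b).** We may assume that $x_M<c$, since otherwise $\underline p(M)=0$. In particular $\ell=\ell(M)>0$. Rescale so that $\|d\|_2=1$, and put $r=U_H$.

For $n\notin H$ we have $|e^{i\omega_n}-1|\le\omega_n<\Gamma/M$. The response hypothesis and Cauchy–Schwarz on each band give

$$
\zeta\le\sum_n|d_n|\,|e^{i\omega_n}-1|\le Rr+\frac{\Gamma\sqrt h}{M}.
$$

Hence $r\ge\ell$. By Cauchy–Schwarz again, for every $m$,

$$
|D_N(m)|\le\sqrt{k(M)(1-r^2)}=r\sqrt{k(M)(r^{-2}-1)}\le x_Mr .
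$$

So both the mean and the standard deviation of $D_N$ are at most $x_Mr$. Proposition 1 and the triangle inequality for standard deviations now give

$$
\mu\le(\varepsilon+x_M)\,r,\qquad\sigma\ge(c-x_M)\,r>0 .
$$

By (1),

$$
p_{\rm rev}(M)\ge\Phi(-\mu/\sigma)-\tau\ge\Phi\!\left(-\frac{\varepsilon+x_M}{c-x_M}\right)-\tau .
$$

Since also $p_{\rm rev}(M)\ge0$, we conclude that $p_{\rm rev}(M)\ge\Psi(x_M)=\underline p(M)$.

**Part (c).** The maximum defining $M_{\max}$ exists because $\underline p(M_-)\le\delta$. Every larger $M\in\mathfrak M$ has $\underline p(M)>\delta$. If the response in that window reaches $\zeta$, then (b) gives $p_{\rm rev}(M)>\delta$. ∎

### C.3 Proof of Proposition 2

Repeat Step 3 of Appendix C.1 with $f=D_H$, so that $b_0=0$ and $A=U_H^2/2$. This time take $K=M+L-1\le(1+\varepsilon)M$. For each $0\le a<L$, the interval $\{-a,\dots,K-1-a\}$ contains the window. In the expansion, $G_L$ is replaced by its conjugate, so (3) still bounds the cross terms. Hence

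$$
M\operatorname{Var}(D_H)\le\sum_{m=0}^{M-1}f(m)^2\le\frac1L\sum_{a=0}^{L-1}\sum_{t=0}^{K-1}f(t-a)^2\le(K+\varepsilon M)A\le M\left(\tfrac12+\varepsilon\right)U_H^2 .\qquad∎
$$
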